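# A Polynomial-Time 3.27-Approximation for Minimizing the Expected Cost until Success on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a robot that moves on an undirected graph with edge costs and stops at its first success, where the nodes succeed independently with known probabilities. Muralidharan and Mostofi proved that minimizing its expected cost is NP-hard, gave a planner that approaches the optimum only asymptotically, and asked for a polynomial-time planner with a provable guarantee. Constant factors follow from later work on stochastic routing, and the standard method for the minimum latency problem can be adapted to give $3.59+\epsilon$. In this paper, we go below that factor. For every fixed $\epsilon>0$, we give a deterministic polynomial-time planner whose expected cost is at most $3.264+\epsilon$ times the optimum. The guarantee holds for arbitrary rational costs and probabilities, with or without a node of certain success. Its main ingredient is a bound on the expected cost of searching a tree from an arbitrary vertex without returning. We also show that the factor cannot be brought arbitrarily close to $1$ unless P = NP.

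## I. Introduction

Consider a robot that must find one location from which it can reach a remote station. A prior map gives the probability that each location will work, and the robot learns the truth about a location only by going there. Any working location ends the mission. The robot must therefore weigh nearby locations with poor prospects against distant ones with good prospects. The same choice arises for a rover that needs one sample of a mineral.

Muralidharan and Mostofi [1] formalized this task as the Min-Exp-Cost-Path problem and proved that it is NP-hard. Their main planner, based on log-linear learning, approaches the optimum in the limit, with no bound on the time required. Their two fast planners come with no approximation factor. They left polynomial-time approximation as an open problem. Lyu et al. [2] have since developed heuristic-search solvers for a version that visits every node.

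Several later results bear on this question. Up to the cost of returning to the start, the problem is a special case of stochastic $k$-TSP, introduced by Ene, Nagarajan and Saket [3]. For that problem Jiang, Li, Liu and Singla [4] gave a constant-factor approximation with a large constant. Harris, Nagarajan and Tan [5] obtained the factor $9.5$ for a related testing problem, in which a whole closed tour is paid for before its outcomes are seen. The strongest available method comes from the minimum latency problem. It concatenates closed tours of growing trees [6], [7], and it gives the factor $3.59$ of Chaudhuri, Godfrey, Rao and Talwar [8], which is still the best published factor for latency in general metrics [9]. This method also yields $3.59+\epsilon$ for Min-Exp-Cost-Path (Remark 3). We take that value as the benchmark, although we have not seen it stated for this problem.

**Statement of contribution:** For undirected graphs with independent successes, we give a deterministic planner with approximation factor $\rho+\epsilon$, where

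$$\rho=\frac{2(e^{1.15}-1)}{1.15^2}<3.264 .$$

It runs in polynomial time for every fixed $\epsilon>0$, and it applies to both problems of [1], with and without a terminal node (Theorem 2). We also strengthen the NP-hardness theorem of [1] to exclude a polynomial-time approximation scheme, unless P = NP (Theorem 1).

The gain over $3.59$ comes from two steps. First, the failure probability decays exponentially along a path, so it pays to spread the chances of success evenly over the search of a tree. We prove that the expected cost of such an even search is attainable on every tree, from every starting vertex, provided that the tree's total success probability is not too large and the robot need not return (Lemma 4). Second, a dynamic program makes each tree pass close to the point where the previous search ended, so the returns can be dropped. Both steps serve the exponential objective, and we claim no improvement for minimum latency.

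Our planner uses the trees of [8] as a subroutine. Growing rounds with a random offset come from [6], [7]. Confining a search to the neighborhood of a few guessed nodes is an idea of Arora and Karakostas [11]. Our analysis of a tree mixes depth-first orders recursively, in the spirit of the search games of Gal [12] and Lidbetter [13]. The logarithmic encoding of probabilities is also used in [1], [5].

Section II defines the problems and the tools we need. Section III proves the hardness result. Section IV treats a single tree, and Section V builds and analyzes the planner.

## II. Problem Formulation

### A. Min-Exp-Cost-Path and Min-Exp-Cost-Path-NT

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes and rational edge costs $l_{uv}>0$. Node $v$ succeeds with rational probability $p_v\in[0,1]$, independently of the other nodes. A path $\mathcal P=(v_1,\dots,v_m)$ starts at a given node $v_1=v_s$ and may repeat nodes. Its expected cost is

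$$C(\mathcal P)=\sum_{i=1}^{m-1} l_{v_iv_{i+1}}\prod_{v\in\{v_1,\dots,v_i\}}(1-p_v). \tag{1}$$

A node with $p_v=1$ is called a *terminal*. In *Min-Exp-Cost-Path*, a terminal exists and the path must end at one. In *Min-Exp-Cost-Path-NT*, there is no terminal and the path must visit every node with $p_v>0$. In both problems we minimize (1), and OPT denotes the minimum.

Let $d$ be the shortest-path metric of $\mathcal G$. As in [1], we may allow a step between any two nodes $u,v$ at cost $d(u,v)$. Expanding such steps into shortest paths does not increase (1). In this metric, deleting a repeated visit does not increase (1) either. We fix an optimal path $\mathcal P^*$ that contains no terminal before its last node, and write $L^*$ for its length.

The case $p_{v_s}=1$ is trivial. Otherwise, setting $p_{v_s}=0$ multiplies the cost of every path by the same factor. We assume $p_{v_s}=0$ everywhere except in Section III.

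### B. Replacing Probabilities by Tokens

Fix $\delta>0$ such that $1/\delta$ is an integer and $\delta\le 1/20$. Set

$$N=(n+4)/\delta,\qquad a=1-1/N,\qquad \eta=-\ln a .$$

Then $1/N\le\eta\le 1/(N-1)$.

Let $R=\{v:0<p_v<1\}$. At each $v\in R$, place $k_v$ distinct *tokens*, where $k_v$ is the largest integer with $a^{k_v}\ge 1-p_v$. All other nodes get $k_v=0$. Since $k_v\le N\ln(1/(1-p_v))$ on $R$, the total number $K$ of tokens is polynomial in the input size for fixed $\delta$.

Let $\widehat C(\mathcal P)$ be the value of (1) when each factor $1-p_v$ is replaced by $a^{k_v}$. Thus each step is discounted by $a$ once for every token at the nodes already visited.

Let $K^*$ be the number of tokens on $\mathcal P^*$. For $0\le k\le K^*$, let $\mathcal P^*_k$ be the shortest prefix of $\mathcal P^*$ that holds at least $k$ tokens, and let $t_k$ be its length. For $k>K^*$, put $t_k=L^*$.

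**Lemma 1.** *Every path satisfies $C(\mathcal P)\le\widehat C(\mathcal P)$. Moreover,*

$$\widehat C(\mathcal P^*)=(1-a)\sum_{k\ge1}a^{k-1}t_k\;\le\; a^{-n}\,\mathrm{OPT}. \tag{2}$$

*Proof.* We have $1-p_v\le a^{k_v}$ at every node, and $a^{k_v}\le(1-p_v)/a$ at every non-terminal node. This gives both inequalities.

A step of $\mathcal P^*$ taken after exactly $j$ tokens have been seen has discount $a^j=(1-a)\sum_{k>j}a^{k-1}$. That step is counted in $t_k$ exactly when $k>j$. Summing over the steps gives the identity. ∎

### C. Trees That Compete with Paths

We use the following result of Chaudhuri et al. [8]. The form with a tree as output is also stated and used by Chekuri, Korula and Pál [10].

**Lemma 2 ([8], [10]).** *Fix $\delta>0$. There is a deterministic polynomial-time algorithm that takes a finite metric, two of its points $s,t$, and an integer $k$ not exceeding the number of points. It returns a tree that contains $s$, $t$ and at least $k$ points in all. The cost of this tree is at most $1+\delta$ times the length of a shortest $s$–$t$ path through at least $k$ points.*

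We allow distinct points at distance zero. This is harmless, because our comparison paths have length at least $\min_e l_e$, and a sufficiently small perturbation of the distances is absorbed by running the algorithm with $\delta/2$. We need only the factor $1+\delta$. The stronger statement with factor exactly $1$ for every $k$ appears to be open [9], and we do not use it.

## III. Computational Complexity

We first show that the near-optimality that log-linear learning reaches in the limit cannot be guaranteed in polynomial time.

**Theorem 1.** *There is a constant $\gamma>0$ such that, unless P = NP, neither Min-Exp-Cost-Path nor Min-Exp-Cost-Path-NT has a polynomial-time $(1+\gamma)$-approximation. This holds even when all non-terminal nodes have the same success probability.*

*Proof.* The traveling salesman problem with distances $1$ and $2$ is NP-hard to approximate within some constant factor greater than $1$ [15], [16]. Take an instance with $m$ cities and optimal tour length $\tau\ge m$. Fix a rational $c\in(0,1/2)$, give each city the probability $p=c/m$, and start at any city. Since $(1-p)^m\ge1-c$, a Hamiltonian path $\mathcal P$ of length $\ell$ satisfies

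$$(1-c)\ell\le C(\mathcal P)\le\ell .$$

For Min-Exp-Cost-Path-NT, any feasible path can be made Hamiltonian by deleting repeated visits. Put $D_0=0$ in this case.

For Min-Exp-Cost-Path, add a terminal at distance $D=3/p$ from every city. Given a feasible path, cut it at the first visit to the terminal and delete repeated visits. Then insert the missing cities, one at a time, just before the terminal. Conditioned on failure so far, each insertion replaces the cost $D$ by at most $2+(1-p)D<D$. The result is a Hamiltonian path $\mathcal P$ followed by the terminal. Its cost is $C(\mathcal P)+D_0$, where $D_0=(1-p)^mD\le3\tau/c$.

In both cases $\mathrm{OPT}\le\tau+D_0$. A $(1+c^2)$-approximation therefore yields a Hamiltonian path whose length $\ell$ satisfies

$$(1-c)\ell+D_0\le(1+c^2)(\tau+D_0),\qquad\text{so}\qquad \ell\le\frac{1+3c+c^2}{1-c}\,\tau .$$

Closing this path adds at most $2\le2\tau/m$. For a small enough constant $c$ and all large $m$, the resulting factor is below the hardness threshold. We take $\gamma=c^2$. ∎

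## IV. Searching a Single Tree

Let $F$ be a tree with nonnegative edge costs, total cost $l(F)$, and a start vertex $z$. Let $B$ be a nonempty set of tokens at its vertices. Each token has *weight* $\eta$. For a walk $\mathcal Q$ from $z$, define

$$D(\mathcal Q)=\sum_{\text{steps }e\text{ of }\mathcal Q} l_e\,a^{b(e)},$$

where $b(e)$ is the number of tokens of $B$ at the vertices visited before step $e$.

Suppose that the total weight $x$ were spread evenly along a tour of length $2l(F)$. The tour would then have discounted cost $2l(F)(1-e^{-x})/x$. On a general tree, no closed tour is this cheap, as a single edge with all the weight at its far end shows. We prove that an open walk is this cheap whenever

$$x\le\bar h:=1.15 .$$

### A. Three Auxiliary Functions

For $x>0$, define

$$g(x)=\frac x2\coth\frac x2-1,\qquad \varphi(x)=\frac{x}{1-e^{-x}}=1+\frac x2+g(x),\qquad \psi(x)=2e^xg(x).$$

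**Lemma 3.** *The function $g$ is nonnegative, convex and superadditive, and hence $\varphi$ is convex. For $0<x\le\bar h$,*

$$\psi(x)\le 2e^{\bar h}g(x)\le\varphi'(x)\le\varphi(x). \tag{3}$$

*Proof.* See the Appendix. ∎

### B. An Open Depth-First Search

**Lemma 4.** *If $x=\eta|B|\le\bar h$, then one can compute in polynomial time a walk $\mathcal Q$ from $z$ that visits all tokens of $B$, ends at a vertex holding one of them, and satisfies*

$$D(\mathcal Q)\le\frac{2(1-e^{-x})}{x}\;l(F).$$

*Proof.* Root $F$ at $z$. Move each token to a new leaf attached by an edge of cost zero, and delete all branches without tokens. We count a token only when its own leaf is reached, which can only overestimate $D$.

The tree is now built from single leaves by two operations: adding an edge above a root, and merging two trees at their roots. For each tree $S$ in this construction we define two depth-first walks from its root, both visiting all its tokens. The closed walk returns to the root and has discounted cost $c(S)$. The open walk stops at a leaf and has discounted cost $o(S)$.

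1. If $S$ is a single leaf, then $c(S)=o(S)=0$.
2. If $S$ consists of an edge of cost $t$ above a tree $S'$ of weight $x$, then
$$c(S)=c(S')+t(1+e^{-x}),\qquad o(S)=o(S')+t .$$
3. If $S$ is the merge of trees $S_1,S_2$ of weights $x,y$, write $c_i=c(S_i)$ and $o_i=o(S_i)$. Each walk uses the better order of the two parts:
$$c(S)=\min\{c_1+e^{-x}c_2,\;c_2+e^{-y}c_1\},$$
$$o(S)=\min\{c_1+e^{-x}o_2,\;c_2+e^{-y}o_1\}.$$

The walks can be computed exactly in polynomial time, since every discount is a power of the rational number $a$. By induction, $o(S)\le c(S)$.

We claim that every such tree $S$, of weight $w$, satisfies

$$\Lambda(S):=\bigl(\varphi(w)-\psi(w)\bigr)c(S)+\psi(w)\,o(S)\;\le\;2\,l(S). \tag{4}$$

This is clear for a leaf.

*Adding an edge.* In case 2,

$$\Lambda(S)-\Lambda(S')=t\bigl[\varphi(x)(1+e^{-x})-\psi(x)e^{-x}\bigr]=t\bigl[2+2g(x)-2g(x)\bigr]=2t .$$

*Merging.* In case 3, let $X,Y$ be the unique solution of

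$$Y+e^{-y}X=\varphi(x),\qquad X+e^{-x}Y=\varphi(y). \tag{5}$$

We will give weight $X$ to the order in which $S_2$ comes first, and weight $Y$ to the other order. Multiply the equations in (5) by $1-e^{-x}$ and $1-e^{-y}$, respectively, and add them. This gives $(X+Y)(1-e^{-x-y})=x+y$, that is,

$$X+Y=\varphi(x+y).$$

Subtracting the first equation of (5) and using convexity, we get

$$(1-e^{-y})X=\varphi(x+y)-\varphi(x)\ge y\,\varphi'(x).$$

Since $1-e^{-y}\le y$, it follows that $X\ge\varphi'(x)$. In the same way, $Y\ge\varphi'(y)$. Put

$$X_0=e^{y}\psi(x)=2e^{x+y}g(x),\qquad Y_0=e^{x}\psi(y)=2e^{x+y}g(y).$$

As $x+y\le\bar h$, inequality (3) gives $0\le X_0\le X$ and $0\le Y_0\le Y$. Superadditivity of $g$ gives $X_0+Y_0\le\psi(x+y)$. Using $o(S)\le c(S)$ and then the definitions in case 3, we obtain

$$\begin{aligned}
\Lambda(S)&\le (X-X_0)\,c(S)+X_0\,o(S)+(Y-Y_0)\,c(S)+Y_0\,o(S)\\
&\le (X-X_0)(c_2+e^{-y}c_1)+X_0(c_2+e^{-y}o_1)\\
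&\qquad+(Y-Y_0)(c_1+e^{-x}c_2)+Y_0(c_1+e^{-x}o_2).
\end{aligned}$$

By (5), the coefficient of $c_1$ in the last expression is $Y+e^{-y}(X-X_0)=\varphi(x)-\psi(x)$. The coefficient of $o_1$ is $\psi(x)$. The coefficients of $c_2$ and $o_2$ are symmetric. Hence $\Lambda(S)\le\Lambda(S_1)+\Lambda(S_2)$, which proves (4).

Finally, apply (4) to the whole tree $S$, of weight $x$. Since $\psi(x)\le\varphi(x)$ and $o(S)\le c(S)$, we get $\varphi(x)\,o(S)\le\Lambda(S)\le2l(F)$. The open walk is the required walk. ∎

**Remark 1.** The limit $\bar h$ is nearly the largest possible. Put $\xi=e^{-x}$. Take a star centered at $z$ with one edge of cost $1$, whose leaf carries almost all the weight. Add many short edges of total cost $b=\xi/(2-2\xi)$, whose leaves carry the rest. In the limit of fine tokens, every walk that visits all tokens costs at least

$$\min\{1+2b,\;1+\xi+2\xi b\}=\frac{2}{2-\xi}\,l(F).$$

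This exceeds the bound of Lemma 4 when $x>(1-\xi)(2-\xi)$, which holds for $x\ge1.152$.

## V. A Polynomial-Time Path Planner

The planner works in rounds. Each round searches a tree that holds at most $H$ additional tokens, where

$$H=\lfloor\bar h(N-1)\rfloor,\qquad h=\eta H,\qquad \beta=\frac{2(e^h-1)}{h}.$$

The bounds on $\eta$ give

$$\bar h\,(1-2/N)\le h\le\bar h. \tag{6}$$

A round ends wherever its search ends, so the next tree must be connected to that point. To make the connection cheap, we take tokens only from a guessed neighborhood of $\mathcal P^*$.

A *region* is a set of the form

$$\Omega=\{v\in\mathcal V:\ d(v,Z)\le r\},$$

where $Z$ is a nonempty set of at most $1/\delta+1$ nodes and $r$ is one of the distances $d(u,v)$, possibly zero. There are $n^{O(1/\delta)}$ regions.

### A. The Planner

We keep a table indexed by pairs $(q,z)$ with $0\le q\le K$ and $z\in\mathcal V$. A nonempty entry holds a path $\mathcal P$ from $v_s$ to $z$, together with a set $A$ of exactly $q$ tokens at nodes of $\mathcal P$. The path may have visited further tokens. Initially, the only nonempty entry is $(0,v_s)$, which holds the trivial path.

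Process the entries in increasing order of $q$. For a nonempty entry $(q,z)$ holding $(\mathcal P,A)$, try every integer $q'$ with $q<q'\le\min\{q+H,K\}$, every region $\Omega$, and every pair of nodes $u,v$. For each choice, do the following.

1. Form a metric with one point for each token outside $A$ that lies in $\Omega$, with $K+3$ further points located at $u$, and with two endpoints located at $v_s$ and $v$. Distances are inherited from $d$. Apply Lemma 2 with these endpoints and with $k=K+5+(q'-q)$. Skip this choice if there are fewer than $k$ points.
2. The returned tree contains at least $q'-q$ token points, since there are only $K+5$ other points. It also contains one of the $K+3$ points at $u$, since there are at most $K+2$ other points. Attach a new vertex located at $z$ to that point, at cost $d(z,u)$, and call the resulting tree $F$. Let $B$ consist of any $q'-q$ of its tokens.
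3. Apply Lemma 4 to $F$ and $B$, starting at $z$. This gives a walk $\mathcal Q$ ending at some node $z'\in\Omega$. Let $\mathcal P'$ be $\mathcal P$ followed by $\mathcal Q$. Store $(\mathcal P',A\cup B)$ in entry $(q',z')$ if that entry is empty or holds a path with a larger value of $\widehat C$.

After the table is filled, complete every stored path to a feasible one, as described in Lemma 6 below. Return the completed path with the smallest value of $\widehat C$.

In step 3, the sets $A$ and $B$ are disjoint, and all tokens of $A$ have been visited before $\mathcal Q$ begins. Therefore

$$\widehat C(\mathcal P')\le\widehat C(\mathcal P)+a^qD(\mathcal Q). \tag{7}$$

Also, every stored path ends in $R\cup\{v_s\}$, because each round ends at a token.

### B. The Cost of One Round

For $0\le q\le K^*$, call a node *$q$-close* if it is within distance $\delta t_q$ of some node of $\mathcal P^*_q$. The start $v_s$ is $0$-close.

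**Lemma 5.** *Suppose that $z$ is $q$-close and that entry $(q,z)$ holds the path $\mathcal P$ when it is processed. Let $q<q'\le\min\{q+H,K^*\}$. Then, for some $q'$-close node $z'$, the path finally held by entry $(q',z')$ has $\widehat C$-value at most*

$$\widehat C(\mathcal P)+(1+2\delta)\,\beta\,a^{q'}t_{q'} .$$

*Proof.* We exhibit one good choice of $\Omega,u,v$. Write $t=t_{q'}$.

Put $v_s$ into $Z$ and walk along $\mathcal P^*_{q'}$. Add a node to $Z$ whenever the length traveled since the last addition exceeds $\delta t$. Then $|Z|\le1/\delta+1$, and every node of $\mathcal P^*_{q'}$ is within $\delta t$ of $Z$. Let $r$ be the largest distance between two nodes that does not exceed $\delta t$. The resulting region $\Omega$ contains all nodes of $\mathcal P^*_{q'}$. All nodes of $\Omega$ are $q'$-close, since $Z$ lies on $\mathcal P^*_{q'}$.

Let $u$ be a node of $\mathcal P^*_q$ with $d(z,u)\le\delta t_q\le\delta t$. Let $v$ be the last node of $\mathcal P^*_{q'}$.

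The prefix $\mathcal P^*_{q'}$ holds at least $q'$ tokens. Whatever the set $A$ is, at least $q'-q$ of these tokens lie outside it. The prefix also passes through $u$. It therefore gives a path of length at most $t$ between the two endpoints of step 1 that visits at least $k$ points. By Lemma 2,

$$l(F)\le(1+\delta)t+d(z,u)\le(1+2\delta)t .$$

Put $x=\eta(q'-q)\le h$. Lemma 4 gives

$$a^qD(\mathcal Q)\le a^q\,\frac{2(1-e^{-x})}{x}\,l(F)=a^{q'}\,\frac{2(e^x-1)}{x}\,l(F)\le\beta\,a^{q'}\,l(F),$$

because $(e^x-1)/x$ is increasing. The walk ends at a node $z'\in\Omega$. The claim follows from (7), since the value stored in an entry never increases. ∎

### C. Completing a Path

For the problem without terminals, we use Hoogeveen's variant [14] of the tree-and-matching algorithm. We include the short argument.

**Lemma 6.** *Every stored path can be completed to a feasible path in polynomial time. If its entry $(q,z)$ has $q\le K^*$ and $z$ is $q$-close, then the completion increases $\widehat C$ by at most $\tfrac32a^qL^*$.*

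*Proof.* Every added step has discount at most $a^q$, so it suffices to bound the added length by $\tfrac32L^*$.

For Min-Exp-Cost-Path, move from $z$ to a nearest terminal. If $z$ is $q$-close, it is within $\delta L^*$ of $\mathcal P^*$, which ends at a terminal. The move then has length at most $(1+\delta)L^*$.

For Min-Exp-Cost-Path-NT, compute a minimum spanning tree on $R\cup\{v_s\}$. This set contains $z$. The tree costs at most $L^*$, since $\mathcal P^*$ visits the whole set. Let $O$ be the symmetric difference of $\{z\}$ and the set of odd-degree nodes of the tree. Then $|O|$ is odd. Compute a cheapest matching that covers all but one node of $O$.

List $O$ as $u_1,\dots,u_{2j+1}$ in the order of first visits on $\mathcal P^*$. The matchings $\{u_1u_2,\dots,u_{2j-1}u_{2j}\}$ and $\{u_2u_3,\dots,u_{2j}u_{2j+1}\}$ together cost at most $L^*$. Hence the computed matching costs at most $L^*/2$.

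The union of the tree and the matching is connected. Either all its degrees are even, or exactly two are odd and one of those is at $z$. It thus has an Euler trail from $z$, which visits all of $R$ and has length at most $\tfrac32L^*$. ∎

### D. The Approximation Guarantee

**Theorem 2.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time planner for Min-Exp-Cost-Path and for Min-Exp-Cost-Path-NT, on undirected graphs with independent successes, that returns a feasible path of expected cost at most*

$$(\rho+\epsilon)\,\mathrm{OPT},\qquad \rho=\frac{2(e^{1.15}-1)}{1.15^2}<3.264 .$$

*In particular, both problems have a polynomial-time $3.27$-approximation.*

*Proof.* Let $\mathcal P_{\rm out}$ be the path returned by the planner. Fix an offset $U\in\{1,\dots,H\}$. Put $q_{-1}=0$ and $q_j=U+jH$ for $j\ge0$. Let $J\ge0$ be the first index with $q_J>K^*$.

Starting from entry $(0,v_s)$, apply Lemma 5 successively with $q'=q_0,\dots,q_{J-1}$. Then apply Lemma 6. This gives

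$$\widehat C(\mathcal P_{\rm out})\le(1+2\delta)\,\beta\sum_{j=0}^{J-1}a^{q_j}t_{q_j}+\tfrac32\,a^{q_{J-1}}L^* .$$

The last term can be charged to the unused indices $j\ge J$. For these indices $t_{q_j}=L^*$. Since $a^H=e^{-h}$, $q_J-H\le q_{J-1}$ and $h\le1.15$, we have

$$\beta\sum_{j\ge J}a^{q_j}t_{q_j}=\frac{\beta\,a^{q_J}L^*}{1-e^{-h}}=\frac2h\,a^{q_J-H}L^*\ge\tfrac32\,a^{q_{J-1}}L^* .$$

Thus, for every offset $U$,

$$\widehat C(\mathcal P_{\rm out})\le(1+2\delta)\,\beta\sum_{j\ge0}a^{U+jH}\,t_{U+jH}. \tag{8}$$

Each positive integer equals $U+jH$ for exactly one pair $(U,j)$. We average (8) over the $H$ offsets and use (2), together with $a/(1-a)=1/(e^\eta-1)\le1/\eta$. This yields

$$\widehat C(\mathcal P_{\rm out})\le(1+2\delta)\,\frac{\beta}{H}\sum_{k\ge1}a^kt_k\le(1+2\delta)\,\frac{2(e^h-1)}{h^2}\,\widehat C(\mathcal P^*).$$

By (6), $2(e^h-1)/h^2\le\rho\,(1-2/N)^{-2}$. Moreover,

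$$(1-2/N)^2(1-1/N)^n\ge1-(n+4)/N=1-\delta .$$

Lemma 1 now gives

$$C(\mathcal P_{\rm out})\le\rho\,\frac{1+2\delta}{1-\delta}\,\mathrm{OPT}.$$

We may assume $\epsilon\le1$. For $\delta=1/\lceil20/\epsilon\rceil$, the factor is at most $\rho+\epsilon$. Taking $\epsilon=0.006$ gives a factor below $3.27$.

It remains to bound the running time. The table has $(K+1)n$ entries. Each entry leads to $Hn^{O(1/\delta)}$ applications of Lemmas 2 and 4, on instances of size $O(K+1)$. A stored path is made of at most $K$ rounds, each with $O(K)$ steps. Every discount is a power of $a$ with exponent at most $K$, so all values of $\widehat C$ are rational numbers of polynomial size. Since $K$ and $H$ are polynomial in the input size for fixed $\delta$, so is the running time. ∎

**Remark 2.** The degree of the polynomial grows with $1/\epsilon$. The theorem is a worst-case guarantee, and we make no claim about practical speed.

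**Remark 3.** The benchmark $3.59+\epsilon$ arises when every round is a closed tour from $v_s$, as in [7], [8]. By convexity of the exponential, the better direction around a doubled tree of weight $x$ has discounted cost at most $(1+e^{-x})\,l(F)$. The argument above then applies with $\beta=e^h+1$ and with no restriction $h\le\bar h$. It gives the factor $(e^h+1)/h$, whose minimum is about $3.591$.

## VI. Conclusions and Future Work

We studied the expected cost until the first success on an undirected graph with independent nodes. With or without a terminal, the problem can be approximated within $3.264+\epsilon$ in deterministic polynomial time, and it has no polynomial-time approximation scheme unless P = NP. This answers the approximation question of [1] with a factor below the one inherited from minimum latency.

A wide gap remains between the two bounds. The function $2(e^h-1)/h^2$ has its minimum, about $3.088$, near $h=1.594$. Remark 1 shows that reaching this value needs more than a sharper form of Lemma 4. One possibility is to let a round leave a few tokens behind. A fast planner with the guarantee of Theorem 2 would also be of interest.

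## Appendix

### Proof of Lemma 3

The function $g$ extends to a smooth even function with $g(0)=g'(0)=0$. The standard bounds $1\le t\coth t\le1+t^2/3$ give $0\le g(x)\le x^2/12$. Differentiating twice and using $\sinh t\ge t$, we obtain

$$0\le g''(x)=\frac{g(x)}{2\sinh^2(x/2)}\le\frac16 .$$

Thus $g$ is convex. Since $g(0)=0$, it is also superadditive on $[0,\infty)$, and $g'(x)\ge g(x)/x$.

For $0<x\le\bar h$ we have $0\le g'(x)\le x/6$. Hence

$$\tfrac12\le\varphi'(x)=\tfrac12+g'(x)\le1\le\varphi(x).$$

This proves the last inequality of (3). The first is immediate from $x\le\bar h$.

For the middle inequality, note that $g/\varphi'$ is nondecreasing on $(0,\bar h]$, because

$$g'\varphi'-g\varphi''\ge\frac{g}{2x}-\frac g6\ge0 .$$

It therefore suffices to check the case $x=\bar h$. Put $\xi=e^{-\bar h}$. Then

$$2g(\bar h)=\bar h\,\frac{1+\xi}{1-\xi}-2,\qquad \varphi'(\bar h)=\frac{1-\xi-\bar h\xi}{(1-\xi)^2}.$$

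After multiplication by $\xi(1-\xi)^2$, the inequality $2e^{\bar h}g(\bar h)\le\varphi'(\bar h)$ becomes

$$\bar h(1-\xi^2)-2(1-\xi)^2\le\xi(1-\xi)-\bar h\xi^2 .$$

This is equivalent to $\bar h\le(1-\xi)(2-\xi)$. Since $e^{1.15}>3.158$, we have $\xi<0.3167$, and so

$$(1-\xi)(2-\xi)>0.6833\times1.6833>1.15=\bar h .$$

This completes the proof. ∎
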